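\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Div}{Div}

\begin{document}
\title{\Large\bf The optimal stiffness exponent in the uniqueness condition for a quasistatic sliding contact problem with unilateral constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}: We consider the three-dimensional sliding contact problem with unilateral constraint, long memory, damage and wear of Chu, Chen, Huang and Xiao. If the normal response is nondecreasing in the velocity with Lipschitz constant $L$, a bound $\|\mu\|_\infty\le cL^{-1/2}$ on the friction coefficient gives unique solvability. We prove that the exponent $1/2$ cannot be lowered when $c$ depends only on the geometry and the ellipticity bounds of the viscosity. For a constant viscosity tensor and a contact zone inside a flat unclamped face, the answer depends on the material. If the Boussinesq kernel is strictly subharmonic away from the origin, as in the isotropic case, a friction bound independent of $L$ suffices. If some frictionless flat punch cannot stay in full contact without tension, then one suitably clamped box has multiple solutions with friction coefficients tending to zero like a power of $L$. We exhibit orthotropic tensors of this kind. The counterexamples have constant friction coefficients, smooth loads, and no elastic or memory term.

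\section{Introduction}

Let $\Omega\subset\R^3$ be a bounded Lipschitz domain with outward normal $\nu$. Its boundary is divided into measurable parts $\Gamma_1,\Gamma_2,\Gamma_3$ with $\mathrm{meas}(\Gamma_1)>0$. Fix $g>0$ and $I=[0,T]$, and put
\begin{gather*}
V=\{v\in H^1(\Omega;\R^3):v=0\text{ on }\Gamma_1\},\qquad \|v\|_V=\|\varepsilon(v)\|_{L^2},\qquad W=L^2(\Gamma_3),\\
K_V=\{v\in V:v_\nu\le g\text{ on }\Gamma_3\},\qquad K_Y=\{\xi\in H^1(\Omega):0\le\xi\le1\},
\end{gather*}
where $\varepsilon(v)$ is the symmetric gradient and $v_\nu=v\cdot\nu$. This paper concerns the following differential quasivariational inequality: find a displacement $u$, a wear $w$ and a damage $\zeta$, with $\dot u(t)\in K_V$ and $\zeta(t)\in K_Y$, such that
\begin{equation}\label{P}
\left\{\begin{array}{l}
\dot w=\alpha(t)\,p(w,\dot u_\nu),\\[1mm]
\Big\langle A(t,u)+\displaystyle\int_0^tB(t-s,u(s),\zeta(s))\,ds+C(t,\dot u)-f(t),\,z-\dot u\Big\rangle\\
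\qquad+\displaystyle\int_{\Gamma_3}p(w,\dot u_\nu)\,(\nu+\mu n(t))\cdot(z-\dot u)\ge0,\quad\forall z\in K_V,\\[3mm]
(\dot\zeta-\phi(t,u,\zeta),\xi-\zeta)_{L^2}+\kappa(\nabla\zeta,\nabla(\xi-\zeta))_{L^2}\ge0,\quad\forall\xi\in K_Y,\\[1mm]
u(0)=u_0,\quad w(0)=0,\quad\zeta(0)=\zeta_0.
\end{array}\right.
\end{equation}
Here $A,B,C$ are the elasticity, relaxation and viscosity operators, $p$ is the normal response, $\mu$ is the friction coefficient and $n$ is the prescribed sliding direction. This is the contact model of Chu, Chen, Huang and Xiao \cite[Section 4]{Chu}.

When $A=B=0$, the data are constant in time and $p$ does not depend on $w$, the velocity solves
\begin{equation}\label{S}
v\in K_V,\qquad\langle Cv-f,z-v\rangle+\int_{\Gamma_3}p(v_\nu)(\nu+\mu n)\cdot(z-v)\ge0,\quad\forall z\in K_V.
\end{equation}
With $v$ read as a displacement, \eqref{S} is also the wear-free form of the elastic model with normal compliance and unilateral constraint of Sofonea, P\u atrulescu and Souleiman \cite{SPS}.

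Let $L$ be the Lipschitz constant of $p$ in the velocity, which we call the stiffness. Let $m_C$ be the monotonicity constant of $C$, and $c_0$ the norm of the trace map $V\to L^2(\Gamma_3;\R^3)$. With the trace constant written out, the condition for unique solvability in \cite{Chu} is
\begin{equation}\label{old}
c_0^2L(1+\|\mu\|_\infty)<m_C.
\end{equation}
The recent extension by Li, Tang, Wu and Yang \cite{Li} keeps a smallness condition of this type. For nondecreasing $p$ the normal term is monotone, and the usual argument (cf.\ \cite{SM,SPS}) asks for a bound on $L\|\mu\|_\infty$. Either way, the admissible friction disappears as the contact becomes stiff.

The known results for rigid sliding contact suggest that this is a defect of the method. For a constant coefficient, Ballard \cite{Ballard} proved unique solvability below a positive friction threshold and gave an example of multiple solutions for larger friction. Ballard and Iurlano treated variable coefficients on the isotropic half-plane \cite{BI1}, with uniqueness for convex indentors and Lipschitz coefficients. They also found non-existence for large friction on anisotropic half-planes \cite{BI2}. We know of no earlier result that determines how the threshold for \eqref{P} or \eqref{S} depends on $L$.

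Our aim is to find this dependence for nondecreasing $p$. There are three contributions.
\begin{itemize}
\item[(i)] Completing a square shows that $c_0^2L\|\mu\|_\infty^2<4m_C$ suffices. Our main result, Theorem \ref{Tsharp}, is that the exponent in this elementary condition is optimal. For each $\beta\in(0,1/2)$, uniqueness fails on a half-ball with constant $\mu$ of order $L^{-\beta}$. The viscosity tensors are smooth and depend on $L$, but their ellipticity bounds do not.
\item[(ii)] Suppose that the contact zone lies inside a flat unclamped face and the tensor is constant. If its Boussinesq kernel is strictly subharmonic away from the origin, there is a threshold independent of $L$, even for merely measurable $\mu$ (Theorem \ref{Tpos}(b)). This covers isotropic materials.
\item[(iii)] Homogeneity alone does not give such a threshold. Consider any constant tensor for which some flat punch cannot stay in full contact without tension. Then the threshold of one suitably clamped box decays at least like a power of $L$, and there are orthotropic tensors of this kind (Theorem \ref{Thom}).
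\end{itemize}
The counterexamples are built for \eqref{S}, hence for \eqref{P} with $A=B=0$. Note that \eqref{old} does not involve $A$ or $B$.

The paper is organized as follows. Section 2 collects known facts. Section 3 contains the two sufficient conditions. In Section 4 we prove a criterion for non-uniqueness and the optimality of the exponent. Section 5 applies the criterion to homogeneous materials.

\section{Preliminaries}

We write $x=(x',x_3)$ and $r^\pm=\max\{\pm r,0\}$, and $\mathbb S^3$ denotes the symmetric $3\times3$ matrices. A traction on $\Gamma_3$ is identified with the element of $V^*$ that it defines. The letter $c$ stands for positive constants that may change from line to line.

\begin{lemma}\label{Lfix}\cite[Proposition 3.1]{SM}
Let $\Phi:C(I;V)\to C(I;V)$ satisfy $\|\Phi v^1(t)-\Phi v^2(t)\|_V\le c\int_0^t\|v^1-v^2\|_V\,ds$ for all $v^1,v^2$ and $t$. Then $\Phi$ has exactly one fixed point.
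\end{lemma}

Most of the paper uses the following flat, linear setting.
\begin{itemize}
\item[H(F):] $\Omega\subset\{x_3>0\}$ and $\Gamma_3=D\times\{0\}$, with $D\subset\R^2$ bounded and open. There are an open set $D_1\supset\overline D$ and $h_0>0$ such that $D_1\times(0,h_0)\subset\Omega$ and $D_1\times\{0\}$ does not meet $\Gamma_1$. Moreover,
$$\langle C(t,v),z\rangle=a(v,z):=\int_\Omega\cC\varepsilon(v)\cdot\varepsilon(z),$$
where $\cC(x):\mathbb S^3\to\mathbb S^3$ is linear, symmetric, positive definite and smooth on $\overline\Omega$.
\end{itemize}
We then identify $D_1$ with $D_1\times\{0\}$, where $\nu=-e_3$. For $\tau\in L^2(D;\R^3)$, define $\cN\tau\in V$ by $a(\cN\tau,z)=\int_D\tau\cdot z$ for all $z\in V$. The next lemma is the classical theory of the traction problem at a flat boundary. See \cite{ADN,McLean} for regularity and \cite{Willis} for the half-space kernel.

\begin{lemma}\label{Lreg}
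Assume H(F).
\begin{itemize}
\item[(a)] Let $z\in H^1(\Omega;\R^3)$ solve $\Div\cC\varepsilon(z)=0$ with traction $\tau$ on $D_1$. Then
$$\|z\|_{C^{1/2}(\overline D)}\le c(\|z\|_{H^1}+\|\tau\|_{L^4(D_1)}).$$
In particular, $\tau\mapsto\cN\tau|_{\overline D}$ is compact from $L^4(D)$ to $C(\overline D)$. If $\tau\in H^k_{\rm loc}(D_1)$ with $k\ge0$, then $z|_{D_1}\in H^{k+1}_{\rm loc}(D_1)$.
\item[(b)] If $\cC$ is constant, then on $D_1$
$$\cN\tau(x)=\int_D\big(\mathsf K(x-y)+\mathsf R(x,y)\big)\tau(y)\,dy.$$
Here $\mathsf R$ is smooth on $D_1\times D_1$. The half-space kernel $\mathsf K$ depends only on $\cC$, is smooth on $\R^2\setminus\{0\}$ and is homogeneous of degree $-1$.
\item[(c)] The Boussinesq kernel $G=\nu\cdot\mathsf K\nu$ is even and positive. It equals $\gamma(x^\perp/|x|)/(2\pi|x|)$, where for $|\xi|=1$
\begin{equation}\label{gamma}
\gamma(\xi)=\sup\frac{|Z_3(0)|^2}{\int_0^\infty\cC\varepsilon(z)\cdot\overline{\varepsilon(z)}\,dx_3},\qquad z=Z(x_3)e^{i\xi\cdot x'},\quad0\ne Z\in H^1(0,\infty;\mathbb C^3).
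\end{equation}
\end{itemize}
\end{lemma}

Differences of solutions will lead to the operator $\cT:V\to V^*$,
\begin{equation}\label{T}
\langle\cT v,z\rangle=a(v,z)+\int_Dv_\nu\,(\theta\nu+\mu\theta'n)\cdot z,\qquad\theta,\theta'\in L^\infty(D),\quad0\le\theta'\le\theta.
\end{equation}
It is a compact perturbation of a coercive operator, so it is Fredholm of index zero.

\section{Unique solvability for system \eqref{P}}

We use the following assumptions.
\begin{itemize}
\item[H(1):] The maps $A,C:I\times V\to V^*$, $B:I\times V\times L^2(\Omega)\to V^*$ and $\phi:I\times V\times L^2(\Omega)\to L^2(\Omega)$ are continuous. They are Lipschitz in the variables other than $t$, uniformly in $t$. Each $C(t,\cdot)$ is strongly monotone with constant $m_C>0$.
\item[H(2):] The function $p:\Gamma_3\times\R^2\to[0,\infty)$ is measurable in $x$ and uniformly Lipschitz in $(w,r)$, with $p(x,0,0)=0$ and
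$$0\le p(x,w,r_2)-p(x,w,r_1)\le L(r_2-r_1)\quad\text{for }r_1\le r_2.$$
\item[H(3):] $f\in C(I;V^*)$, $0\le\mu\in L^\infty(\Gamma_3)$, $\alpha\in C(I;L^\infty(\Gamma_3))$, $n\in C(I;\R^3)$ with $|n|=1$, $\kappa>0$, $u_0\in V$ and $\zeta_0\in K_Y$.
\end{itemize}
Solutions are sought with $u\in C^1(I;V)$, $w\in C^1(I;W)$ and $\zeta\in H^1(I;L^2(\Omega))\cap L^2(I;H^1(\Omega))$. The inequality for $\zeta$ is required for a.e.\ $t$.

\begin{theorem}\label{Tpos}
Assume H(1)--H(3). System \eqref{P} has exactly one solution in each of the following cases.
\begin{itemize}
\item[(a)] $c_0^2L\|\mu\|_\infty^2<4m_C$.
\item[(b)] H(F) holds, $\cC$ is constant, $\Delta G>0$ on $\R^2\setminus\{0\}$, and $\|\mu\|_\infty\le\mu_0$. Here $\mu_0>0$ depends only on $\Omega,\Gamma_1,D$ and $\cC$, and $L$ is arbitrary.
\end{itemize}
\end{theorem}

If $\cC$ is isotropic, or transversely isotropic about $e_3$, then $G=c/|x|$ and $\Delta G=c/|x|^3$, so (b) applies. The proof uses two lemmas and the following auxiliary problem.

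\begin{problem}\label{Paux}
Given $t\in I$, $w\in W$, $s\in[0,1]$ and $f\in V^*$, find $v\in K_V$ such that
$$\langle C(t,v)-f,z-v\rangle+\int_{\Gamma_3}p(w,v_\nu)(\nu+s\mu n(t))\cdot(z-v)\ge0,\quad\forall z\in K_V.$$
\end{problem}

\begin{lemma}\label{Lred}
Assume H(1)--H(3). Suppose that any solutions $v^1,v^2$ of Problem \ref{Paux} with the same $t,w,s$ and with loads $f^1,f^2$ satisfy
\begin{equation}\label{lip}
\|v^1-v^2\|_V\le c\|f^1-f^2\|_{V^*},
\end{equation}
with $c$ independent of $t,w,s$. Then \eqref{P} has exactly one solution.
\end{lemma}

\begin{proof}
Fix $t,w,f$. For $Q\in W$, replace $s\mu p(w,v_\nu)$ by $Q$ in Problem \ref{Paux}. The resulting inequality is strongly monotone, and its solution $v^Q$ is Lipschitz in $Q$. So $Q\mapsto\mu p(w,v^Q_\nu)$ is continuous and compact on $W$. If $Q=s\mu p(w,v_\nu^Q)$, then $v^Q$ solves Problem \ref{Paux}. The field $0$ solves it with load $C(t,0)+p(w,0)(\nu+s\mu n)$, so \eqref{lip} bounds $Q$ independently of $s$. Schaefer's theorem now gives a solution $S(t,w,f)$ for $s=1$, which is unique by \eqref{lip}.

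The field $v=S(t,w,f)$ also solves the problem at $(\tilde t,\tilde w)$ with load
$$f+C(\tilde t,v)-C(t,v)+p(\tilde w,v_\nu)(\nu+\mu n(\tilde t))-p(w,v_\nu)(\nu+\mu n(t)).$$
By \eqref{lip}, $S$ is therefore continuous, and Lipschitz in $(w,f)$ uniformly in $t$.

Given $v\in C(I;V)$, put $u=u_0+\int_0^tv$. The wear equation and the damage inequality have unique solutions $w$ and $\zeta$; for the latter see \cite[Chapter III]{Brezis}. For two inputs, Gronwall's inequality gives
$$\|u^1(t)-u^2(t)\|_V+\|w^1(t)-w^2(t)\|_W+\|\zeta^1(t)-\zeta^2(t)\|_{L^2}\le c\int_0^t\|v^1-v^2\|_V\,ds.$$
Hence Lemma \ref{Lfix} applies to
$$\Phi v(t)=S\Big(t,w(t),f(t)-A(t,u(t))-\int_0^tB(t-s,u(s),\zeta(s))\,ds\Big).$$
The fixed points of $\Phi$ are exactly the velocities of solutions of \eqref{P}.
\end{proof}

The next lemma adapts the maximum principle of Maria and Frostman (see \cite{Landkof}) to a non-symmetric kernel. Fix an open set $D_2$ with $D\Subset D_2\Subset D_1$, and write $\|h\|$ for the norm of $C^2(\overline D_2)$.

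\begin{lemma}\label{Lmax}
Assume H(F), with $\cC$ constant and $\Delta G>0$ on $\R^2\setminus\{0\}$. There are $\mu_0,c>0$ with the following property. Let $0\le\theta\in L^\infty(D)$, let $m\in L^\infty(D;\R^3)$ satisfy $|m|\le\mu_0$, and let $v^0\in V$ satisfy $v^0_\nu\in C^2(\overline D_2)$. If $v\in V$ and
$$a(v-v^0,z)+\int_D\theta v_\nu(\nu+m)\cdot z=0,\quad\forall z\in V,$$
then $\|v-v^0\|_V\le c\|v^0_\nu\|$.
\end{lemma}

\begin{proof}
All constants below are independent of $\theta$ and $m$. Put
$$\mathcal KP(x)=\int_D\nu\cdot\mathsf K(x-y)(\nu+m(y))P(y)\,dy,\qquad\|P\|_*=\sup_{x\in D}\int_D\frac{|P(y)|}{|x-y|}\,dy.$$
Note that $\|P\|_{L^1}\le c\|P\|_*$. By homogeneity, for small $\mu_0$ the kernel of $\mathcal K$ lies between $G/2$ and $2G$ and is subharmonic in $x\ne y$. We claim that $\mathrm{Id}+\mathcal K\theta$ is invertible on $C(\overline D)$ and that
\begin{equation}\label{half}
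\|\theta(\mathrm{Id}+\mathcal K\theta)^{-1}h\|_*\le c\|h\|.
\end{equation}

Let $B_\varrho\supset\overline D_2$ be a large disc centred at $0$. Suppose first that $h\in C^2(\overline B_\varrho)$, $1\le h\le2$ and $\Delta h\le0$. Schauder's theorem on $\{0\le P\le2\theta\}\subset L^4(D)$ gives a solution of $P=\theta(h-\mathcal KP)^+$. We have $\mathcal KP\le2$ a.e.\ on $\{P>0\}$, and the kernel is bounded below on $D\times D$. Hence $\|P\|_{L^1}\le c$, with $c$ independent of $\varrho$. We can thus fix $\varrho$, independently of $\theta,m,h$, so that $\mathcal KP<1$ on $\partial B_\varrho$.

On the open set $\{x\in B_\varrho:\mathcal KP>h\}$ we have $P=0$ a.e. So $\mathcal KP-h$ is subharmonic there and vanishes on its boundary, which forces the set to be empty. Consequently $U=h-\mathcal KP$ solves $U+\mathcal K\theta U=h$, and $\|\theta U\|_*\le c\sup_D\mathcal KP\le c$.

Now let $0\ne h\in C^2(\overline D_2)$, and let $\chi\in C_c^\infty(D_2)$ equal $1$ on $\overline D$. For a small fixed $\epsilon$, the preceding argument applies to both
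$$h_*=\tfrac74-\tfrac{|x|^2}{2\varrho^2}\qquad\text{and}\qquad h_*+\epsilon\chi h/\|h\|.$$
Subtracting, we solve $U+\mathcal K\theta U=h$ on $\overline D$ with $\|\theta U\|_*\le c\|h\|$. So $\mathrm{Id}+\mathcal K\theta$ has dense range. Being Fredholm of index zero, it is invertible, and \eqref{half} follows.

Finally, put $h=v^0_\nu$, $P=\theta v_\nu\in L^4(D)$, $\tau=P(\nu+m)$ and $X=\|v-v^0\|_V$. Then $v-v^0=-\cN\tau$, so $|v-v^0|\le c\|P\|_*$ on $D$, and
$$v_\nu+\mathcal K\theta v_\nu=h-\nu\cdot\int_D\mathsf R(\cdot,y)\tau(y)\,dy.$$
For $x\in\overline D_2$, the rows of $\mathsf R(x,\cdot)$ and of its first two $x$-derivatives extend from $\overline D$ to a bounded subset of $V$. So the last integral has $C^2$ norm at most $c\|\tau\|_{V^*}\le cX$, and \eqref{half} yields $\|P\|_*\le c(\|h\|+X)$. Testing with $v-v^0$ and using $Pv_\nu\ge0$, we get
$$m_CX^2\le\int_DPh-\int_DP\,m\cdot(v-v^0)\le c\|h\|(\|h\|+X)+c\mu_0(\|h\|+X)^2.$$
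After decreasing $\mu_0$, this gives $X\le c\|h\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tpos}]
We verify \eqref{lip}. Our bounds use only an upper bound for $\|\mu\|_\infty$, so we may take $s=1$.

(a) Put $v=v^1-v^2$ and $P=p(w,v^1_\nu)-p(w,v^2_\nu)$. By H(2), $Pv_\nu\ge P^2/L$, so $P(\nu+\mu n)\cdot v\ge-L\mu^2|v|^2/4$. Adding the two inequalities gives
$$\big(m_C-\tfrac14c_0^2L\|\mu\|_\infty^2\big)\|v\|_V\le\|f^1-f^2\|_{V^*}.$$

(b) Consider \eqref{T} with $\theta'\le\min\{\theta,L\}$. Apply Lemma \ref{Lmax} with $m=\mu n\theta'/\theta$, and $m=0$ where $\theta=0$. Taking $v^0=0$ shows that $\cT$ is injective, hence invertible. Let $\cT_0$ be the operator \eqref{T} with $\mu=0$. Then $\|\cT_0^{-1}\|\le1/m_C$ and
$$\cT^{-1}f=\cT_0^{-1}f-\cT^{-1}(\cT-\cT_0)\cT_0^{-1}f.$$
For $\|f\|_{V^*}\le1$, the traction $(\cT-\cT_0)\cT_0^{-1}f$ lies in the ball of radius $\mu_0Lc_0/m_C$ in $L^2(D;\R^3)$. This ball is relatively compact in $V^*$. Fields that are smooth near $\overline D_2$ are dense in $V$. So the ball lies within distance $1/2$ of a finite set of functionals $a(v^0,\cdot)$ to which Lemma \ref{Lmax} applies. It follows that $\|\cT^{-1}\|\le c_L+\frac12\|\cT^{-1}\|$, with $c_L$ independent of $\theta,\theta',\mu,n$. Thus $\|\cT^{-1}\|\le2c_L$.

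For $i=1,2$ and $j\in\mathbb N$, let $v^{i,j}\in V$ solve the strongly monotone equation
$$a(v,z)+\int_D\big(p(w,v_\nu)+j(v_\nu-g)^+\big)z_\nu=\langle f^i,z\rangle-\int_D\mu p(w,v^i_\nu)\,n\cdot z,\quad\forall z\in V.$$
The penalty method for strongly monotone Lipschitz operators converges strongly \cite[Chapter 2]{SM}, so $v^{i,j}\to v^i$ in $V$. Hence
$$f^{i,j}:=f^i+\mu\big(p(w,v_\nu^{i,j})-p(w,v^i_\nu)\big)n\to f^i\quad\text{in }V^*.$$
We have $\cT(v^{1,j}-v^{2,j})=f^{1,j}-f^{2,j}$, where $\theta'$ and $\theta$ are the difference quotients of $p(w,\cdot)$ and of $p(w,\cdot)+j(\cdot-g)^+$. Letting $j\to\infty$ gives \eqref{lip} with $c=2c_L$.
\end{proof}

\section{Optimality of the exponent $1/2$}

From now on, $\mu$ is a positive constant, $n=e_2$ and $p(w,r)=Lr^+$.

\begin{definition}
A body satisfying H(F) has \emph{multiple solutions at $(\mu,L)$} if, for every $g>0$, there is $f_0\in C^\infty(\overline\Omega;\R^3)$ such that \eqref{S} with $\langle f,z\rangle=\int_\Omega f_0\cdot z$ has two distinct solutions $v^1,v^2$.
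\end{definition}

In that case \eqref{P} with $A=B=0$ has two solutions, with displacements $u_0+tv^1$ and $u_0+tv^2$. This holds for every $T$ and all admissible wear and damage data. The main result is the following.

\begin{theorem}\label{Tsharp}
Let $\Omega=\{|x|<1,\ x_3>0\}$, let $\Gamma_1$ be the curved part of its boundary, and let $D=\{|x'|<1/2\}$. For every $\beta\in(0,1/2)$ there is $\Lambda>1$ with the following property. For each $L\ge\Lambda$ there is a smooth symmetric tensor field $\cC$ with
$$|e|^2\le\cC(x)e\cdot e\le\Lambda|e|^2,\quad\forall x\in\overline\Omega,\ e\in\mathbb S^3,$$
such that the body has multiple solutions at $(\mu,L)$ for every $\mu\ge\Lambda L^{-\beta}$.
\end{theorem}

Consequently, no condition $\|\mu\|_\infty\le cL^{-\beta'}$ with $\beta'<1/2$ guarantees uniqueness, if $c>0$ depends only on the geometry and on the monotonicity and Lipschitz constants of $C$. To see this, take $\beta\in(0,1/2)$ larger than $\beta'$ and let $L\to\infty$.

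The proof is split into two lemmas. The first reduces non-uniqueness to a linear problem without friction. It asks for a normal traction that moves the loaded set tangentially, but hardly at all in the normal direction.

\begin{lemma}\label{Lcrit}
Assume H(F). Let $0\ne\psi\in L^\infty(D)$ vanish outside a measurable set $E\subset D$, and put $z=\cN(\psi\nu)$. Suppose that, for some $\eta>0$,
\begin{equation}\label{cert}
-3\eta\le z_\nu\le-\eta\quad\text{and}\quad z_2\ge1\qquad\text{on }E.
\end{equation}
Then the body has multiple solutions at $(\mu,L)$ whenever $\mu\ge4\eta$ and $L\ge3\|\psi\|_\infty/\eta$.
\end{lemma}

\begin{proof}
\emph{Step 1: a singular linear problem.} Let $L_0=\|\psi\|_\infty/\eta$. Put $\theta=\theta'=0$ outside $E$, and on $E$ put
$$\theta'=L_0,\qquad\theta=\frac{\psi+\mu L_0z_2}{-z_\nu}\ge\frac{4\eta L_0-\eta L_0}{3\eta}=L_0.$$
Then $\psi+\theta z_\nu+\mu\theta'z_2=0$ on $D$, which says that $\langle\cT v,z\rangle=0$ for all $v$. Since $z\ne0$, the operator $\cT$ is not onto, so it has a nonzero null vector. The normal trace $U_0$ of this vector is continuous on $\overline D$ by Lemma \ref{Lreg}(a), and it is not identically zero. Writing
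$$\mathcal GP=(\cN(P\nu))_\nu,\qquad\mathcal HP=\big(\cN(P(\nu+\mu e_2))\big)_\nu,$$
we have $U_0+\mathcal H(\theta'U_0)+\mathcal G((\theta-\theta')U_0)=0$.

\emph{Step 2: smoothing.} Let $O=\{x\in D:|U_0|>3\delta\}$. The measure of $\{0<|U_0|\le3\delta\}$ tends to zero with $\delta$, so $\|U_0\|_{L^4(D\setminus O)}=o(\delta)$. Fix a small $\delta$ with $O\ne\emptyset$. Restrict $\theta'U_0$ and $(\theta-\theta')U_0$ to a large compact subset of $O$ and mollify. This gives $P_0,\lambda_0\in C_c^\infty(O)$ with
\begin{equation}\label{app}
P_0U_0\ge0,\quad\lambda_0U_0\ge0,\quad|P_0|\le2L_0|U_0|,\quad\|U_0+\mathcal HP_0+\mathcal G\lambda_0\|_\infty<\delta/4.
\end{equation}

Let $\epsilon>0$. Take a smooth periodic $\varpi\ge0$ with mean one, supported on a sufficiently small fraction of its period cell. As $j\to\infty$, the functions $\lambda=\lambda_0\varpi(j\,\cdot)$ converge weakly to $\lambda_0$ in $L^4$, so $\mathcal G\lambda\to\mathcal G\lambda_0$ uniformly. Fix $j$ so that $|\supp\lambda|<\epsilon$ and \eqref{app} holds with $\lambda$ in place of $\lambda_0$.

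Choose $\chi_1,\chi_2\in C_c^\infty(O;[0,1])$ with $\chi_1=1$ on $\supp\lambda$, $\chi_2=1$ on $\supp\chi_1$ and $|\supp\chi_2|<\epsilon$. Consider the equation
$$U+\mathcal HP+\mathcal G\lambda=0,\qquad P=L\chi_2U+(1-\chi_2)P_0.$$
It is equivalent to
$$(\mathrm{Id}+L\mathcal H\chi_2)(U-U_0)=-(U_0+\mathcal HP_0+\mathcal G\lambda)-\mathcal H\chi_2(LU_0-P_0).$$
The norm of $\mathcal H\chi_2$ on $C(\overline D)$ is at most $c\epsilon^{1/4}$. For small $\epsilon$ there is thus a solution with $\|U-U_0\|_\infty\le\delta$. It is the normal trace of
$$v=-\cN\big(P(\nu+\mu e_2)+\lambda\nu\big).$$
Repeated use of Lemma \ref{Lreg}(a) shows that $U=v_\nu$ is smooth on $D_1$ and $P\in C_c^\infty(O)$.

On $O$, the function $U$ has the sign of $U_0$, and $|U|\ge\frac23|U_0|>2\delta$. Since $L\ge3L_0$, we obtain
\begin{equation}\label{sign}
PU\ge0,\qquad\lambda U\ge0,\qquad|P|\le L|U|,\qquad P=LU\text{ on }\supp\chi_1.
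\end{equation}
Multiplying $v,U,P,\lambda,\delta$ by one small positive constant, we may also assume $|U|\le g$ on $D$.

\emph{Step 3: two solutions.} Take $\ell\in C^\infty(\R)$ with $\ell(r)\ge|r|$, and with equality for $|r|\ge2\delta$. Define
$$U_1=\frac{|P|}L+\chi_1(g-|U|)+\frac{U-\ell(U)}2,\qquad U_2=U_1-U.$$
These functions are smooth on $D_1$, because the sign of $U$ is locally constant on $O$. For the same reason $P^\pm,\lambda^\pm\in C_c^\infty(O)$.

Outside $O$ we have $U_1,U_2\le0$. On $O\cap\{U>0\}$, \eqref{sign} gives $U_1=P/L+\chi_1(g-U)\in[0,g]$. On the same set, $U_2=\chi_1(g-U)$ where $\chi_1>0$, and $U_2\le0$ elsewhere. On $O\cap\{U<0\}$ the roles of $U_1$ and $U_2$ are exchanged. Therefore $U_1,U_2\le g$ and
\begin{gather*}
LU_1^+=P^++L\chi_1(g-|U|),\qquad LU_2^+=P^-+L\chi_1(g-|U|),\\
U_1=g\text{ on }\{\lambda>0\},\qquad U_2=g\text{ on }\{\lambda<0\}.
\end{gather*}

Choose $v^2\in C^\infty(\overline\Omega;\R^3)$, compactly supported in $D_1\times[0,h_0)$, with
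$$v^2_\nu=U_2\ \text{ on }D,\qquad\cC\varepsilon(v^2)\nu=-LU_2^+(\nu+\mu e_2)-\lambda^-\nu\ \text{ on }D_1.$$
This is possible because, once the trace is chosen, the traction is an invertible affine function of $\partial_3v^2$. Put $f_0=-\Div\cC\varepsilon(v^2)$ and $v^1=v^2+v\ne v^2$. With $\lambda_1=\lambda^+$ and $\lambda_2=\lambda^-$, every $\tilde z\in K_V$ satisfies
$$a(v^i,\tilde z-v^i)+\int_DL(v^i_\nu)^+(\nu+\mu e_2)\cdot(\tilde z-v^i)-\int_\Omega f_0\cdot(\tilde z-v^i)=\int_D\lambda_i(g-\tilde z_\nu)\ge0$$
for $i=1,2$. Thus $v^1$ and $v^2$ both solve \eqref{S}.
\end{proof}

To achieve \eqref{cert}, we construct a stress and a strain first and fit the material to them afterwards, as in \cite{AFS}. An energy flux is carried away from the contact zone by oscillations whose frequency halves from one layer to the next. Changing frequency across successive layers goes back to Pli\'s \cite{Plis}, and producing a prescribed quadratic term by fast oscillations goes back to Nash \cite{Nash}.

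\begin{lemma}\label{Lfields}
Let $\Omega$ and $\beta$ be as in Theorem \ref{Tsharp}, and let $E=\{|x'|\le2/5\}$. There are $c_1,c_2,c_3>0$ such that, for all large $N\in\mathbb N$, there exist smooth fields $\sigma:\overline\Omega\to\mathbb S^3$ and $z:\overline\Omega\to\R^3$ with the following properties.
\begin{itemize}
\item[(a)] $\Div\sigma=0$, $z=0$ on $\Gamma_1$, and $\sigma\nu=\psi\nu$ on $\{x_3=0\}$, where $\supp\psi\subset E$ and $|\psi|\le c_12^{N(1-\beta)}$.
\item[(b)] \eqref{cert} holds with $\eta=c_22^{-N\beta}$.
\item[(c)] $\sigma\cdot\varepsilon(z)\ge c_3(|\sigma|^2+|\varepsilon(z)|^2)>0$ on $\overline\Omega$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $y=x_3$ and let $N\ge3$. All constants are independent of $N$.

\emph{Step 1: a background pair.} Let $q=1-|x|^2$. Choose
\begin{itemize}
\item $X\in C^\infty(\R^2;\R^2)$ with $X=-x'/|x'|^2$ for $|x'|\ge1/10$;
\item $0\le\vartheta\in C_c^\infty(\{|x'|<1/5\})$ with $\vartheta=1$ for $|x'|\le1/10$;
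\item $\Theta\in C_c^\infty(\{|x|<1\})$ with $\Theta=1$ near $E\times\{0\}$.
\end{itemize}
With $\nabla'^\perp=(-\partial_2,\partial_1)$, set
$$\sigma^0=\mathrm{diag}(1,1,\vartheta(x')),\qquad z^0=\big(qX+A_1\nabla'^\perp(x_1\Theta),\,-A_1yq\big).$$
Then $\Div\sigma^0=0$, $z^0=0$ on $\Gamma_1$, $z^0_3=0$ for $y=0$, and
$$\sigma^0\cdot\nabla z^0=\mathrm{div}'(qX)+A_1\vartheta\,(3y^2+|x'|^2-1).$$
The first term equals $2$ for $|x'|\ge1/10$. We fix $A_1$ so large that $z^0_2\ge1$ on $E$ and $\sigma^0\cdot\nabla z^0\ge2$ outside $\{|x'|\le1/5,\ y\le2/3\}$.

\emph{Step 2: the flux and a prestress.} Choose $0\le b\in C_c^\infty(\{|x'|<2/5\})$ with $b=1$ for $|x'|\le1/5$. Choose a smooth $\varsigma(y)\ge0$ equal to $1$ for $y\le2/3$ and to $0$ for $y\ge3/4$. Put
$$\rho=y+2^{-N},\qquad\omega=\rho^{\beta-1},\qquad M=1+b\omega,\qquad J(y)=A_2\int_y^\infty\varsigma\omega^2.$$
For $A_2$ large, Step 1 gives $\sigma^0\cdot\nabla z^0-b^2J'\ge cM^2$ on $\overline\Omega$. Since $\beta<1/2$,
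\begin{equation}\label{J}
|J^{(l)}|\le c_l\,\rho^{2\beta-1-l},\qquad l\ge0.
\end{equation}

For a function $\varphi$, let $\Sigma(\varphi)$ be the symmetric tensor with entries $\Sigma_{11}=\partial_3^2\varphi$, $\Sigma_{13}=-\partial_1\partial_3\varphi$, $\Sigma_{33}=\partial_1^2\varphi$ and zero second row. It is divergence free. Let $F''=\omega$ with $F(0)=F'(0)=0$, so that $|F^{(l)}|\le c_l\rho^{\beta+1-l}$ and $|\Sigma(bF)|\le cM$. We fix $\tau\in(0,1)$ so small that $\bar\sigma=\sigma^0+\tau\Sigma(bF)$ satisfies
\begin{equation}\label{mean}
\bar\sigma\cdot\nabla z^0-b^2J'\ge3c_*M^2
\end{equation}
for some $c_*>0$. Note that $s:=\bar\sigma_{11}=1+\tau b\omega\ge\tau M$.

\emph{Step 3: oscillations.} Take $\chi\in C_c^\infty(1/2,2)$ with $\chi=1$ near $1$ and $\sum_{j\in\mathbb Z}\chi(2^jr)^2=1$ for $r>0$. Take a smooth $\varsigma_1(y)$ equal to $1$ for $y\le3/4$ and to $0$ for $y\ge4/5$. For $0\le j\le N$ put
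$$a_j=2^{j(1-\beta)}\chi(2^j\rho)\varsigma_1,\qquad d_j=-2\cdot2^{-j(1-\beta)}\chi(2^j\rho)J.$$
Then $\sum_ja_jd_j=-2J$ and $a_j'(0)=0$. With a parameter $k\ge1$ and phases $t_j=2^jkx_1$, define
$$\sigma=\bar\sigma+\tilde\sigma,\qquad\tilde\sigma=\Sigma\Big(-k^{-3/2}b\sum_j4^{-j}a_j\cos t_j\Big),\qquad Z=k^{-1/2}b\sum_jd_j\cos t_j.$$

Write $h\in\cS^l$ if $|\partial^\iota h|\le c_\iota M^l\rho^{-|\iota|}$ for all multi-indices $\iota$, uniformly in $N,j,k$. By \eqref{J}, the functions $b\omega$, $ba_j$ and $2^jbd_j$ belong to $\cS^1$. Indeed, derivatives falling on $b$ are harmless because $\omega\le c/\rho$. Also $\bar\sigma,\nabla z^0\in\cS^1$ and $1/s\in\cS^{-1}$.

Let $[k^r]$ denote any sum $k^r\sum_j(h_j\cos t_j+\tilde h_j\sin t_j)$ with $h_j,\tilde h_j\in\cS^1$ supported in $\supp(ba_j)$. Differentiation gives $\tilde\sigma_{11}=[k^{-3/2}]$, $\partial_2Z=[k^{-1/2}]$, and
\begin{align*}
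\tilde\sigma_{33}&=k^{1/2}\sum_jba_j\cos t_j+[k^{-1/2}],&\partial_3Z&=k^{-1/2}\sum_jbd_j'\cos t_j,\\
\tilde\sigma_{13}&=-k^{-1/2}\sum_j2^{-j}ba_j'\sin t_j+[k^{-3/2}],&\partial_1Z&=-k^{1/2}\sum_j2^jbd_j\sin t_j+[k^{-1/2}].
\end{align*}
At each point at most two consecutive indices $j$ contribute. The terms of frequency zero in $\tilde\sigma_{33}\partial_3Z+\tilde\sigma_{13}\partial_1Z$ add up to
$$\tfrac12b^2\sum_j(a_jd_j'+a_j'd_j)+O(k^{-1}M^2)=-b^2J'+O(k^{-1}M^2).$$
Consequently
\begin{equation}\label{expand}
\sigma\cdot\nabla(z^0+Ze_3)=\bar\sigma\cdot\nabla z^0-b^2J'+\sum_lH_le^{i\xi_lx_1}+O(k^{-1}M^2).
\end{equation}
Here the $\xi_l$ are nonzero numbers of the form $\pm2^jk$ or $\pm(2^j\pm2^{j'})k$ with $|j-j'|\le1$. The terms come in conjugate pairs, and $k^{-1/2}H_l\in\cS^2$. The supports of the $H_l$ have bounded overlap and lie in $\{|x'|\le2/5,\ y\le4/5\}$, away from $\Gamma_1$. On $\supp H_l$ we have $|\xi_l|\ge ck/\rho$.

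\emph{Step 4: removal of the oscillating terms.} Define the real function
$$Y=-\sum_l\frac{H_l}{i\xi_ls}\,e^{i\xi_lx_1}.$$
Since $|\nabla(H_l/s)|/|\xi_l|\le ck^{-1/2}M$, we have
$$\nabla Y=-s^{-1}\sum_lH_le^{i\xi_lx_1}\,e_1+O(k^{-1/2}M).$$
Moreover $\sigma_{11}=s+O(k^{-3/2}M)$, $\sigma_{12}=0$ and $\sigma_{13}=O(M)$. Hence
$$\sigma\cdot\nabla(Ye_1)=-\sum_lH_le^{i\xi_lx_1}+O(k^{-1/2}M^2).$$
By \eqref{mean} and \eqref{expand}, we can fix $k$, independently of $N$, so that $\sigma\cdot\nabla(z^0+Ze_3+Ye_1)\ge2c_*M^2$.

By \eqref{J}, there is $c_2$ such that $|Z|\le\eta:=c_22^{-N\beta}$ for $y=0$. Set
$$z=z^0+Ye_1+(Z+2\eta\Theta)e_3.$$
Then $|\sigma|+|\nabla z|\le cM$. The term $2\eta\Theta e_3$ changes $\sigma\cdot\nabla z$ by $O(\eta M)$, so $\sigma\cdot\varepsilon(z)\ge c_*M^2$ for large $N$. This proves (c). On $E$ we have $z_\nu=-Z-2\eta$ and $z_2=z_2^0$, which proves (b).

Finally, $F'(0)=a_j'(0)=0$ gives $\sigma_{13}=\sigma_{23}=0$ for $y=0$. The function $\psi=\sigma_{33}|_{y=0}$ is supported in $E$ and bounded by $cM\le c_12^{N(1-\beta)}$. This proves (a).
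\end{proof}

\begin{proof}[Proof of Theorem \ref{Tsharp}]
Take the fields of Lemma \ref{Lfields}, write $\varepsilon=\varepsilon(z)$, and use the rank-two formula known from the BFGS method:
$$\cC=\frac{\sigma\otimes\sigma}{\sigma\cdot\varepsilon}+\mathrm{Id}-\frac{\varepsilon\otimes\varepsilon}{|\varepsilon|^2}.$$
This tensor is smooth and symmetric, and $\cC\varepsilon=\sigma$. Its quadratic form is nonnegative and vanishes only on multiples of $\varepsilon$ orthogonal to $\sigma$, that is, only at $0$.

The tensor depends continuously on the pair $(\sigma,\varepsilon)$ normalized to unit length. By (c), that pair stays in a compact set on which $\sigma\cdot\varepsilon\ge c_3$. So the eigenvalues of $\cC$ have positive lower and upper bounds independent of $x$ and $N$. Multiplying $\cC$, $\sigma$ and $\psi$ by a fixed constant makes the lower bound equal to $1$.

By (a), $z=\cN(\psi\nu)$, and $\psi\ne0$ because $z\ne0$. Lemma \ref{Lcrit} gives multiple solutions whenever $\mu\ge4c_22^{-N\beta}$ and $L\ge c\,2^N$. Given a large $L$, take the largest $N$ with $c\,2^N\le L$.
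\end{proof}

\begin{remark}
The unilateral constraint is essential in these examples. Suppose that $K_V$ is replaced by $V$, and let $v$ be the difference of two solutions of \eqref{S}. Testing with $v-\mu v_2\nu$ and using $(\nu+\mu e_2)\cdot(v-\mu v_2\nu)=v_\nu$ gives $a(v,v)\le\mu\,a(v,v_2\nu)$. By Korn's inequality, $v=0$ for $\mu<c/\Lambda$, whatever $L$ is. This agrees with the positive threshold in \cite{Ballard}. In \eqref{S}, by contrast, friction is proportional to $p$ but not to the reaction of the constraint. The linearized problem therefore has the variable friction coefficient $\mu\theta'/\theta$.
\end{remark}

\section{An application to homogeneous anisotropic materials}

The material in Theorem \ref{Tsharp} varies with $L$. We now use Lemma \ref{Lcrit} for a single homogeneous body.

\begin{definition}
A constant, symmetric, positive definite tensor $\cC$ has the \emph{flat punch property} if every nonempty finite union $E$ of closed dyadic squares carries a probability measure $\pi_E$ such that $G*\pi_E$ is constant a.e.\ on $E$.
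\end{definition}

In mechanical terms, a frictionless flat punch with base $E$ can be pressed into the half-space in full contact without tension.

\begin{theorem}\label{Thom}
Let $\Omega=(-1,1)^2\times(0,1)$ and $D=\{|x'|<1/2\}$.
\begin{itemize}
\item[(a)] Suppose that the constant, symmetric, positive definite tensor $\cC$ lacks the flat punch property. Then there are $\beta,\Lambda>0$ and a clamped part $\Gamma_1$, made of two discs in the face $x_3=1$, such that the body has multiple solutions at $(\mu,L)$ whenever $L\ge\Lambda$ and $\mu\ge\Lambda L^{-\beta}$.
\item[(b)] Let $\Pi$ be the orthogonal projection of $\mathbb S^3$ with kernel $\{\mathrm{diag}(s,t,s+t):s,t\in\R\}$. For all sufficiently small $\epsilon>0$, the orthotropic tensor $\cC=\mathrm{Id}+\epsilon^{-2}\Pi$ lacks the flat punch property.
\end{itemize}
\end{theorem}

For (a) we need a pattern of tractions that reduces the normal displacement by a fixed factor, and a state from which to iterate it. Let $Q=[-1/2,1/2]^2$.

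\begin{lemma}\label{Lcell}
Suppose that $\cC$ lacks the flat punch property. Then there are a finite union $E_*=-E_*\subset Q$ of closed dyadic squares and an even dyadic step function $b_*$, supported in $E_*$ and with integral zero, such that
$$q_0:=\max_{E_*}|1-G*b_*|+\sup_{x\in Q}\sum_{j\in\mathbb Z^2\setminus\{0\}}|G*b_*(x-j)|<1.$$
\end{lemma}

\begin{proof}
Let $E$ carry no measure $\pi_E$, and consider the subspace $\{G*b|_E:b\in L^\infty(E),\ \int b=0\}$ of $C(E)$. If it contained no strictly positive function, the Hahn--Banach theorem would give a probability measure annihilating it. Since $G$ is even, the potential of that measure would be constant a.e.\ on $E$. So $G*b>0$ on $E$ for some such $b$. Averaging over small dyadic squares, which converges in $L^4$, we may take $b$ to be a step function.

Replace $b$ by $b(x-x_0)+b(-x-x_0)$ and $E$ by $(E+x_0)\cup(-E-x_0)$, with $x_0\in\mathbb Z^2$ large. Positivity persists, and we normalize so that $0<G*b\le1$ on $E$. The moments of $b$ of orders $0$ and $1$ now vanish, so $G*b=O(|x|^{-3})$ at infinity.

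Put $b_*=2^lb(2^l\cdot)$ and $E_*=2^{-l}E$, so that $G*b_*=(G*b)(2^l\cdot)$. The first term in $q_0$ is less than $1$ and independent of $l$, and the second is $O(2^{-3l})$. Take $l$ large.
\end{proof}

\begin{lemma}\label{Lhinge}
Let $\Omega,D$ be as in Theorem \ref{Thom}, let $\cC$ be constant, and let $\eta_0>0$. There are a set $\Gamma_1$ made of two discs in the face $x_3=1$, a closed dyadic square $E_0\subset D$, and a multiple $\psi_0$ of $1_{E_0}$, such that $z^0=\cN(\psi_0\nu)$ satisfies $|z^0_\nu|\le\eta_0/2$ and $z^0_2\ge2$ on $E_0$.
\end{lemma}

\begin{proof}
Let $E_0=[0,d]^2$, where $d\le\min\{1/4,\eta_0/7\}$ is a power of $2$. Let $\Gamma_1$ consist of the discs of radius $\varrho$ centred at $y^\pm=(\pm1/2,0,1)$. The rigid fields vanishing at $y^\pm$ are the multiples of $r=(0,1-x_3,x_2)$. Put $z=\cN(1_{E_0}\nu)$. The constants below do not depend on $\varrho$.

Cutting off $r$ within distance $2\varrho$ of $y^\pm$ gives $\tilde r\in V$ with $a(\tilde r,\tilde r)\le c\varrho^3$ and $|a(z,\tilde r)|=d^3/2$. Hence $a(z,z)\ge c\varrho^{-3}$. On the other hand, $a(z,z)=\int_{E_0}z_\nu\le c\|z\|_{H^1}$. So $\|z\|_{H^1}\ge c\varrho^{-3}$, and $\hat z=z/\|z\|_{H^1}$ satisfies $a(\hat z,\hat z)\le c\varrho^3$.

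By Korn's inequality, $\|\hat z-r^\varrho\|_{H^1}\le c\varrho^{3/2}$ for some rigid field $r^\varrho$. The trace inequality gives $\|r^\varrho\|_{L^2(\Gamma_1)}\le c\varrho^{3/2}$, and so $|r^\varrho(y^\pm)|\le c\varrho^{1/2}$. Along a sequence $\varrho\to0$, the field $\hat z$ therefore converges in $H^1$ to a nonzero multiple of $r$. Lemma \ref{Lreg}(a), applied to $\hat z-r^\varrho$, makes the convergence uniform on $E_0$. For a suitable $\varrho$, some multiple $z^0$ of $z$ is thus as close to $3r$ on $E_0$ as we wish.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thom}]
(a) Take $E_*,b_*,q_0$ from Lemma \ref{Lcell}, and put $a_*=1_{E_*}/|E_*|-1_Q$. Both $a_*$ and $b_*$ are bounded, with vanishing moments of orders $0$ and $1$. So for $e\in\{a_*,b_*\}$ the field $\mathsf K\nu*e$ is of class $C^{1/2}$, and it is $O(|x|^{-3})$ at infinity together with its gradient. Hence there is $c_1$, depending only on $\cC$, such that all finite sums satisfy
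\begin{equation}\label{sum}
\Big\|\sum_{j\in\mathbb Z^2}t_j\,(\mathsf K\nu*e)(\cdot-j)\Big\|_{C^{1/2}(\R^2)}\le c_1\max_j|t_j|.
\end{equation}

Put $q=(1+q_0)/2$ and $\delta=(q-q_0)/(c_1+2)$. Below we choose $\eta_0>0$ and a power $M$ of $2$, both depending only on $\cC$. We then take $\Gamma_1,E_0,\psi_0$ from Lemma \ref{Lhinge}, and last a small power $d_0$ of $2$. Let $\eta_k=\eta_0q^k$ and $d_k=d_0M^{-k}$, and fix any $N$ with $\eta_N\le\eta_0/4$.

For $k\le N$ we construct a union $E_k\subset E_0$ of closed dyadic squares of side $d_k$, and a function $\psi_k$ that is constant on each of them and zero elsewhere. With $z^k=\cN(\psi_k\nu)$ and $U_k=z^k_\nu+2\eta_N$, they will satisfy
\begin{equation}\label{ind}
|U_k|\le\eta_k\ \text{ on }E_k,\qquad d_k\|\psi_k\|_\infty\le\delta\eta_k,\qquad d_k^{1/2}[U_k]_{1/2}\le\delta\eta_k,
\end{equation}
where $[\,\cdot\,]_{1/2}$ is the H\"older seminorm on $E_0$. For $k=0$ this holds if $d_0$ is small, independently of $N$.

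Suppose that \eqref{ind} holds at level $k$, and let $x^j$ be the centres of the squares of $E_k$. Set
$$E_{k+1}=\bigcup_j(x^j+d_kE_*),\qquad\psi_{k+1}=\psi_k+\sum_j\Big(\psi_k(x^j)\,a_*-\frac{U_k(x^j)}{d_k}\,b_*\Big)\Big(\frac{\cdot-x^j}{d_k}\Big).$$
These have the required form if $M$ is large. By Lemma \ref{Lreg}(b) and homogeneity, on $E_0$ we have
$$z^{k+1}-z^k=\sum_j\Big(d_k\psi_k(x^j)\,\mathsf K\nu*a_*-U_k(x^j)\,\mathsf K\nu*b_*\Big)\Big(\frac{\cdot-x^j}{d_k}\Big)+R_k,$$
where $R_k$ comes from the smooth kernel $\mathsf R$. The vanishing moments on each square give
$$\|R_k\|_{C^1(E_0)}\le cd_k^2\|\psi_{k+1}-\psi_k\|_{L^1}\le cd_k\eta_k\le\delta\eta_k,$$
provided $d_0$ is small.

For $x\in x^j+d_kE_*$ we have $|U_k(x)-U_k(x^j)|\le\delta\eta_k$. Lemma \ref{Lcell} controls the sum of $U_k(x^j)$ and the terms with $b_*$, and \eqref{sum} controls the terms with $a_*$. Thus
$$|U_{k+1}(x)|\le(\delta+q_0+c_1\delta+\delta)\eta_k=\eta_{k+1}.$$
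The same formulas give a constant $c_2$, depending only on $\cC$, with
$$d_k\|\psi_{k+1}\|_\infty+d_k^{1/2}[U_{k+1}]_{1/2}+\max_{E_0}|z^{k+1}-z^k|\le c_2\eta_k.$$
Choosing $M$ with $c_2M^{-1/2}\le\delta q$ completes the induction. Choosing $\eta_0=(1-q)/c_2$ gives $z^N_2\ge2-c_2\sum_k\eta_k\ge1$ on $E_0$.

So $z^N$ satisfies \eqref{cert} on $E_N$ with $\eta=\eta_N$, and $\|\psi_N\|_\infty/\eta_N\le M^N/d_0$. By Lemma \ref{Lcrit}, there are multiple solutions whenever $\mu\ge4\eta_0q^N$ and $L\ge3M^N/d_0$. The body does not depend on $N$. This proves (a) with $\beta=\log(1/q)/\log M$.

(b) We first show that the function $\gamma$ in \eqref{gamma} concentrates on the coordinate axes as $\epsilon\to0$. The field $z=(i,0,1)e^{-x_3+i\xi\cdot x'}$ satisfies $|\Pi\varepsilon(z)|\le c|\xi-e_1|e^{-x_3}$. Hence $\gamma(\xi)\ge c$ for $|\xi-e_1|\le\epsilon$, and $\int_{S^1}\gamma\ge c\epsilon$.

Next let $|\xi|=1$ and $\xi_1\xi_2\ne0$. Fix $\Phi\in C_c^\infty([0,\infty))$ with $\Phi=x_3$ near $0$, and put $\Psi=(\Phi-\Phi'')/(2\xi_1\xi_2)$. Define a symmetric tensor by
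\begin{gather*}
\sigma_{33}=-\sigma_{11}=-\sigma_{22}=\Phi',\qquad\sigma_{12}=\Psi',\\
\sigma_{13}=i(\xi_1\Phi-\xi_2\Psi),\qquad\sigma_{23}=i(\xi_2\Phi-\xi_1\Psi).
\end{gather*}
Then $\sigma e^{i\xi\cdot x'}$ is divergence free, $\Pi\sigma=\sigma$ and $\sigma(0)e_3=e_3$. For every field in \eqref{gamma}, integration by parts gives $|Z_3(0)|\le\|\sigma\|_{L^2(0,\infty)}\|\Pi\varepsilon(z)\|_{L^2(0,\infty)}$. Therefore $\gamma(\xi)\le c\epsilon^2/(\xi_1\xi_2)^2$.

The function $\gamma$ is even and symmetric in $\xi_1,\xi_2$. So $\gamma/\int\gamma$ converges weakly to the measure with mass $1/4$ at each of $\pm e_1,\pm e_2$. For $b\in C_c^\infty(\R^2)$, Lemma \ref{Lreg}(c) gives
$$G*b(x)=\frac1{4\pi}\int_{S^1}\gamma(\xi)\int_\R b(x+r\xi^\perp)\,dr\,d\xi.$$
Thus a positive multiple of $G*b$ converges, uniformly on compact sets, to
\begin{equation}\label{marg}
\int_\R b(x_1,r)\,dr+\int_\R b(r,x_2)\,dr.
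\end{equation}

Let $b_0\ge0$ be smooth and radial, with integral one, and positive exactly on the open unit disc. Its marginal $m_0$ is positive on $(-1,1)$. Choose nonnegative $m_1\in C_c^\infty(-1,1)$ and $m_2\in C_c^\infty(2,\infty)$, each with integral one, such that
$$m_1\le\tfrac32m_0,\qquad\max m_2<\tfrac12\min_{\supp m_1}m_0.$$
The function $b=2b_0-m_1\otimes m_2-m_2\otimes m_1$ has integral zero. Both its marginals equal $2m_0-m_1-m_2\ge m_0/2-m_2$. Hence \eqref{marg} is positive on the closed unit disc and on the supports of the two products, that is, on $\supp b$.

For small $\epsilon$ it follows that $G*b>0$ on $\supp b$, and so on a finite union $E\supset\supp b$ of closed dyadic squares. A measure $\pi_E$ would give $0=\int b\,(G*\pi_E)=\int G*b\,d\pi_E>0$, which is impossible.
\end{proof}

\begin{remark}
For the body in Theorem \ref{Thom}(a) and large $L$, the friction threshold for uniqueness lies between $cL^{-1/2}$ and $\Lambda L^{-\beta}$. We have not determined the best exponent for a constant tensor. Nor have we decided whether a threshold independent of $L$ exists for tensors that have the flat punch property but do not satisfy $\Delta G>0$.
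\end{remark}

\begin{thebibliography}{99}

\bibitem{ADN}
S. Agmon, A. Douglis, L. Nirenberg, Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions II, Communications on Pure and Applied Mathematics, {\bf 17}(1964), 35-92.

\bibitem{AFS}
K. Astala, D. Faraco, L. Sz\'ekelyhidi Jr., Convex integration and the $L^p$ theory of elliptic equations, Annali della Scuola Normale Superiore di Pisa, Classe di Scienze, {\bf 7}(2008), 1-50.

\bibitem{Ballard}
P. Ballard, Steady sliding frictional contact problems in linear elasticity, Journal of Elasticity, {\bf 110}(2013), 33-61.

\bibitem{BI1}
P. Ballard, F. Iurlano, Homogenization of friction in a 2D linearly elastic contact problem, arXiv:2110.12762.

\bibitem{BI2}
P. Ballard, F. Iurlano, Existence results for the time-incremental elastic contact problem with Coulomb friction in 2D, arXiv:2303.16298.

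\bibitem{Brezis}
H. Brezis, Op\'erateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert, North-Holland, Amsterdam, 1973.

\bibitem{Chu}
X. Chu, T. Chen, N.J. Huang, Y.B. Xiao, A new class of differential quasivariational inequalities with an application to a quasistatic viscoelastic frictional contact problem, arXiv preprint, December 2021.

\bibitem{Landkof}
N.S. Landkof, Foundations of Modern Potential Theory, Springer, Berlin, 1972.

\bibitem{Li}
W. Li, Z. Tang, Z. Wu, C. Yang, A new partial differential nonlinear system containing quasivariational and parabolic variational inequalities and its application, arXiv:2601.00934.

\bibitem{McLean}
W. McLean, Strongly Elliptic Systems and Boundary Integral Equations, Cambridge University Press, Cambridge, 2000.

\bibitem{Nash}
J. Nash, $C^1$ isometric imbeddings, Annals of Mathematics, {\bf 60}(1954), 383-396.

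\bibitem{Plis}
A. Pli\'s, On non-uniqueness in Cauchy problem for an elliptic second order differential equation, Bulletin de l'Acad\'emie Polonaise des Sciences, {\bf 11}(1963), 95-100.

\bibitem{SM}
M. Sofonea, A. Matei, Mathematical Models in Contact Mechanics, Cambridge University Press, Cambridge, 2012.

\bibitem{SPS}
M. Sofonea, F. P\u atrulescu, Y. Souleiman, Analysis of a contact problem with wear and unilateral constraint, Applicable Analysis, {\bf 95}(2016), 2590-2607.

\bibitem{Willis}
J.R. Willis, Hertzian contact of anisotropic bodies, Journal of the Mechanics and Physics of Solids, {\bf 14}(1966), 163-176.

\end{thebibliography}
\end{document}
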